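# UNIFORM DEGREE BOUNDS FOR THE SUM OF SQUARES HIERARCHY ON SETS DEFINED BY MONOMIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monomial change of variables turns the minimization of a bounded polynomial on $K=\{x\in\mathbb R^n : x^{2a}\le 1,\ a\in U\}$ into a compact problem. When the cone generated by $U$ is not unimodular, the new feasible set lies on a singular toric variety. We ask what this costs in Lasserre's hierarchy, and show that the cost is at most polynomial. If the objective and the monomials $x^a$ have degree at most $d$, then certificates of degree $(nd/\sqrt\varepsilon)^3$, up to logarithmic factors, give relative error $\varepsilon$. This holds for every cone in every dimension, with an absolute constant. A polynomial bound also holds for monomial asymptotic constraints, provided that redundant monomial inequalities are added and the value is compared with that of an $\varepsilon$-relaxed problem. In contrast, linear programming certificates can require exponential degree already in two variables.

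**Keywords:** polynomial optimization, sum of squares, degree bound, unimodular cone, toric variety

## 1. INTRODUCTION

Let $U\subset\mathbb N^n\setminus\{0\}$ be a finite non-empty set and $C$ the convex cone it generates. We are concerned with computing

$$f_*=\inf_K f,\qquad K:=\{x\in\mathbb R^n : x^{2a}\le 1\ \text{ for all } a\in U\},$$

for a polynomial $f$ bounded on $K$. The set $K$ is usually unbounded. It is the basic example of the sets $[G\le s]$ studied in [1, 2], whose constraints are asymptotic with a family of monomials. Those papers use a monomial mapping to pass to a compact problem, to which the hierarchy of Lasserre [3], based on Putinar's theorem [4], can be applied. Trang and Toan [2] treat unimodular cones, and Trang [1] removes this assumption in two variables. For the toric geometry behind the construction, see also [5].

If $U$ is a basis of $\mathbb Z^n$, the compact set obtained is a cube. For a non-unimodular cone it is a part of a singular variety. The number of new variables and the equations between them then depend on the arithmetic of $C$, whose determinants can be exponential in $n$. This raises a question that [1] does not address: *how much higher in the hierarchy must one go when $C$ is not unimodular?*

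For the cube there are explicit convergence rates [6, 7]. For general compact sets, the bounds in [8, 9] involve Łojasiewicz data of the constraints. The best general result is that degree $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ gives error $\varepsilon$ for any fixed Archimedean module [10, 11]. Its constant depends on the module and on $\deg f$ in an unspecified way, so it does not compare different cones. To our knowledge, no bound polynomial in the dimension and the degree was known for the sets $K$.

We prove such a bound. If $f$ and the $x^a$ have degree at most $d$, then degree

$$O\big(n^3d^3\varepsilon^{-3/2}\log^2(2nd/\varepsilon)\big)$$

gives an error of at most $\varepsilon$ times the oscillation of $f$ on $K$ (Theorem 1). The constant is absolute. If the error is measured against the sum of the absolute values of the coefficients of $f$, then $d^3$ can be replaced by $d$. For one fixed problem, our exponent of $\varepsilon$ is weaker than that of [10, 11]. The gain is the uniformity in $n$, $d$ and $C$.

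Theorem 2 extends the polynomial bound to asymptotic families, with the monomial inequalities added and up to an $\varepsilon$-relaxation of the constraints. Theorem 3 shows that linear programming certificates can need exponential degree. It also shows that estimates normalized on a cube containing the compact model can lose an exponential factor.

The proof uses a multiplier with non-negative coefficients, as in Pólya's theorem (see [12] for toric versions). Our multiplier is made from a convolution power of the indicator function of $C$, that is, a Riesz kernel of the cone. We remove it by taking powers, a device related to that of Berr and Wörmann [13]. A Chebyshev polynomial then turns a crude bound into an accurate one, as it does in [11].

Section 2 fixes the notation and gives certificates for single monomials. Section 3 contains the three theorems and their proofs.

## 2. PRELIMINARY

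Put $\Gamma=C\cap\mathbb Z^n$, let $E$ be the linear span of $C$, and let $r=\dim E$. Interiors and volumes are taken in $E$. For $v\in C$ write $|v|=v_1+\dots+v_n$. Throughout, $d$ is an integer with $|a|\le d$ for all $a\in U$.

Let $\mathcal A$ be the algebra of polynomials supported in $C$. It consists exactly of the polynomials bounded on $K$ [1, Proposition 1]. We write $\|f\|_K=\sup_K|f|$, and $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. Since $|x^v|\le1$ on $K$ for $v\in\Gamma$, we have $\|f\|_K\le\|f\|_1$ for $f\in\mathcal A$. The set $K$ contains $[-1,1]^n$ and is stable under sign changes of the coordinates and under $x\mapsto tx$ for $|t|\le1$.

**Definition 1.** $Q_R$ is the set of polynomials $\sigma_0+\sum_{a\in U}\sigma_a(1-x^{2a})$, where $\sigma_0$ and the $\sigma_a$ are sums of squares of elements of $\mathcal A$ and each summand has degree at most $R$.

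Let $u=\Phi(x)$ be the monomial mapping given by generators of $\Gamma$, as in [1]. A monomial of $\mathcal A$ has no larger degree in $u$ than in $x$. Hence membership in $Q_R$ gives a certificate of degree at most $R$ both in the original variables and, modulo all relations among the $u_i$, in the new ones.

By telescoping, if $y,y'\in\Gamma$ and $y-y'$ is a sum of elements of $U$, then

$$x^{2y'}-x^{2y}\in Q_{2|y|}.\tag{1}$$

The next lemma uses a doubling argument in the spirit of Reznick's mediated sets [14].

**Lemma 1.** *For every $v\in\Gamma$ we have $1-x^{2v}\in Q_{\max(2|v|,\,4nd)}$.*

*Proof.* By Carathéodory's theorem, $v$ lies in the cone of linearly independent vectors $a^1,\dots,a^r\in U$. Let $\Pi$ be the finite set of integer points $\sum t_ia^i$ with $0\le t_i<1$. By (1), we may assume $v\in\Pi$.

For $y\in\Pi$ there is $y'\in\Pi$ such that $2y-y'$ is a sum of some of the $a^i$. With $e_y=1-x^{2y}$, (1) gives

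$$2e_y-e_{y'}=(1-x^{2y})^2+(x^{2y'}-x^{4y})\in Q_{4nd}.$$

Define $y_0=v$ and $y_{j+1}=y_j'$. Then $e_{y_j}-2^{-l}e_{y_{j+l}}\in Q_{4nd}$ for all $j,l\ge 0$. Choose $j$ and $l\ge1$ with $y_j=y_{j+l}$. This gives $e_{y_j}\in Q_{4nd}$, and therefore $e_v\in Q_{4nd}$. □

We need three classical facts on the Chebyshev polynomials $T_J$.

- **(T1)** A real polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_J(1+2\eta)\le e^{2J\sqrt\eta}$ on $[-1-2\eta,1+2\eta]$.
- **(T2)** $T_J(1+\varepsilon)\ge\frac12(1+\sqrt\varepsilon)^J\ge2^{J\sqrt\varepsilon-1}$ for $0<\varepsilon\le1$.
- **(T3)** $\|T_J(h)\|_1\le(2\|h\|_1+1)^J$ for every polynomial $h$, by the three-term recurrence.

## 3. DEGREE BOUNDS FOR ARBITRARY CONES AND APPLICATION

### 3.1. A convolution inequality on the cone $C$

Fix real numbers $L,\mu>0$ and $0<\gamma\le1/d$, and an integer $\tau\ge4n$. In this subsection $F=\sum_{v\in\Gamma}F_vx^{2v}$ is a polynomial satisfying

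$$\|F(e^{\gamma/2}x)\|_1\le e^L,\qquad |F(e^{t\gamma/2}x)|\le e^{\sqrt{L\mu t}}\quad(x\in K,\ 0\le t\le1).\tag{2}$$

For a complex linear form $\zeta$ on $E$, put

$$H(\zeta)=\sum_vF_ve^{\gamma|v|}e^{-\zeta\cdot v}.$$

For $\beta\ge0$, let $W_\beta$ be the set of real linear forms $w$ on $E$ with $w\cdot v\ge\beta|v|$ on $C$. If $w\in W_{(1-t)\gamma}$, extend $w$ to $\mathbb R^n$ and set $x_i=e^{((1-t)\gamma-w_i)/2}$. Then $x\in K$ and $H(w)=F(e^{t\gamma/2}x)$. Hence

$$|H(w)|\le e^{\sqrt{L\mu t}}\qquad(w\in W_{(1-t)\gamma},\ 0\le t\le 1).\tag{3}$$

**Lemma 2.** *Let $w\in W_\gamma$ and let $\phi$ be a real linear form on $E$. Define $\alpha\in[0,\pi/2)$ by*

$$\tan\alpha=\max_{v\in C\setminus\{0\}}\frac{|\phi\cdot v|}{w\cdot v}.$$

*Then $|H(w+i\phi)|\le e^{\mu/2+2L\alpha}$.*

*Proof.* By (3) we may assume $\phi\ne0$, so that $\alpha>0$. Put

$$\zeta(s)=\frac{\cosh s}{\cos\alpha}\,w+\frac{\sinh s}{\sin\alpha}\,\phi,$$

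so that $\zeta(i\alpha)=w+i\phi$. For real $\sigma$ and $v\in C$,

$$\zeta(\sigma)\cdot v\ge(\cosh\sigma-|\sinh\sigma|)\,w\cdot v\ge e^{-|\sigma|}\gamma|v|.$$

Applying (3) with $t=1-e^{-|\sigma|}\le|\sigma|$ gives $\log|H(\zeta(\sigma))|\le\sqrt{L\mu|\sigma|}$.

Moreover, $\operatorname{Re}\zeta(\sigma+i\beta)=(\cos\beta)\,\zeta(\sigma)$. So the first condition in (2) gives $|H(\zeta(s))|\le e^L$ on the strip $0\le\operatorname{Im}s\le\pi/2$. With the principal square root, the function

$$\log|H(\zeta(s))|-\operatorname{Re}\sqrt{-2iL\mu s}-\frac{2L}{\pi}\operatorname{Im}s$$

is subharmonic in the strip, bounded above, and non-positive on both boundary lines. By the Phragmén–Lindelöf principle it is non-positive at $s=i\alpha$. Since $\sqrt{2L\mu\alpha}\le\mu/2+L\alpha$, the lemma follows. □

Let $\theta$ be the $\tau$-fold convolution power of the indicator function of $C$, as a function on $E$. It is continuous, positive in the interior of $C$, and zero elsewhere. It is homogeneous of degree $r(\tau-1)$ and satisfies $\theta(z+v)\ge\theta(z)$ for $v\in C$. It is log-concave, because convolutions of log-concave functions are log-concave [15]. Put $\vartheta(z)=\theta(z)e^{-\gamma|z|}$ on $C$ and $\vartheta=0$ outside $C$, and set

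$$\Lambda_0=2(2n\tau)^n\exp\big(\mu/2+4L^2/\tau\big).$$

**Lemma 3.** *For every $y$ in the interior of $C$,*

$$\Big|\sum_vF_v\,\vartheta(y-v)\Big|\le\Lambda_0\max_{z\in y-C}\vartheta(z).$$

*Proof.* Let $z_0$ attain the maximum. It is an interior point of $C$. By the optimality condition for concave functions [16, Theorem 27.4], $\log\vartheta$ has a supergradient $w'$ at $z_0$ with $w'\cdot(z-z_0)\le0$ for all $z\in y-C$. Taking $z=z_0-v$ with $v\in C$, and then $z=y$, gives $w'\in W_0$ and $w'\cdot(y-z_0)\le0$. Consequently

$$\vartheta(z)e^{w'\cdot(y-z)}\le\vartheta(z_0)\qquad\text{for all }z\in E.\tag{4}$$

Define $w\in W_\gamma$ by $w\cdot v=w'\cdot v+\gamma|v|$ on $C$.

Choose a basis $v_1,\dots,v_r$ of $E$ in the compact set $C_w=\{v\in C:w\cdot v\le1\}$ with largest absolute determinant. We use the coordinates and Lebesgue measure given by this basis, which changes $\theta$ only by a constant factor. By Cramer's rule, $C_w\subset[-1,1]^r$.

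Let $X$ be a random vector with density $I^{-1}e^{-w\cdot z}$ on $C$, where $I$ is the normalizing constant. Put $\chi(\phi)=\mathbb E\,e^{-i\phi\cdot X}$. The sum $Y$ of $\tau$ independent copies of $X$ has density

$$\varrho(z)=I^{-\tau}\theta(z)e^{-w\cdot z}=I^{-\tau}\vartheta(z)e^{-w'\cdot z}.$$

We first bound $\chi$. Given $\phi$, let $\alpha$ be as in Lemma 2 and let $v$ attain the maximum defining it. Each line parallel to $v$ meets $C$ in a half-line or not at all. Integrating along these half-lines gives

$$|\chi(\phi)|\le\frac{w\cdot v}{|(w+i\phi)\cdot v|}=\cos\alpha\le e^{-\alpha^2/2}.$$

The coordinates $\phi_j=\phi\cdot v_j$ satisfy $|\phi_j|\le\tan\alpha$, so we also have $|\chi(\phi)|^{2r}\le\prod_j(1+\phi_j^2)^{-1}$. Now $\tau/2\ge2r$ and $2L\alpha-\tau\alpha^2/4\le4L^2/\tau$. Hence Lemma 2 yields

$$|H(w+i\phi)|\,|\chi(\phi)|^\tau\le e^{\mu/2+4L^2/\tau}\prod_{j=1}^r(1+\phi_j^2)^{-1}.$$

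By Fourier inversion,

$$I^{-\tau}e^{-w'\cdot y}\Big|\sum_vF_v\vartheta(y-v)\Big|=\Big|\int H(w+i\phi)\chi(\phi)^\tau e^{i\phi\cdot y}\frac{d\phi}{(2\pi)^r}\Big|\le2^{-r}e^{\mu/2+4L^2/\tau}.\tag{5}$$

Next we bound $\sup\varrho$ from below. The integral $I$ is homogeneous of degree $-r$ in $w$, so $\mathbb E(w\cdot X)=r$. By Markov's inequality, $Y$ lies in $2r\tau\,C_w\subset[-2r\tau,2r\tau]^r$ with probability at least $1/2$. Thus $\sup\varrho\ge\frac12(4r\tau)^{-r}$.

The right side of (5) is therefore at most $\Lambda_0\sup\varrho$. Multiplying by $I^\tau e^{w'\cdot y}$ and using (4) finishes the proof. □

### 3.2. Optimization on the set $K$

We keep $L,\mu,\gamma,\tau$ and $\Lambda_0$ as above. For an integer $D\ge1$, put

$$\Xi=2d^n\,\#U\le(2d)^{2n},\qquad b=n\tau\log(2n\tau\Xi/\gamma),\qquad N=D+\lceil2(b+L)/\gamma\rceil,$$

$$P=(N+D+1)^n,\qquad\Lambda=(2e)^nP\Lambda_0.$$

**Proposition 1.** *Let $q\in\mathcal A$ have degree at most $D$, and assume that*

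$$\|q(e^{\gamma/2}x)\|_1\le e^{L/2},\qquad q(e^{t\gamma/2}x)^2\le e^{\sqrt{L\mu t}}\quad(x\in K,\ 0\le t\le1).\tag{6}$$

*Then $Pe^b\Lambda^k-q^{2k}\in Q_{2N+2kD}$ for every integer $k\ge1$.*

*Proof.* Let $F$ be the average of $q(\pm x_1,\dots,\pm x_n)^2$ over the $2^n$ choices of signs. Then $F=\sum F_vx^{2v}$ with $v\in\Gamma$ and $|v|\le D$. It satisfies (2), and $2^nF-q^2$ is a sum of squares in $\mathcal A$.

*Step 1: the multiplier.* Put $\kappa=\Xi^{-1}\sum_{a\in U}a$, which is an interior point of $C$. We claim that

$$y\in E\cap\mathbb Z^n,\quad y+\kappa\in C\quad\Longrightarrow\quad y\in\Gamma.\tag{7}$$

Choose $r$ coordinates on which $E$ projects injectively. Each facet of $C$ is defined by a form $\ell(v)=\pm\det(a^1,\dots,a^{r-1},v)\ge0$, computed in these coordinates, with $a^i\in U$. This form takes integer values on $E\cap\mathbb Z^n$. By Hadamard's inequality, $\ell(a)\le d^n$ for $a\in U$, so $\ell(\kappa)\le1/2$. Thus $\ell(y+\kappa)\ge0$ forces $\ell(y)\ge0$, which proves (7).

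For $y\in E\cap\mathbb Z^n$, put $\Theta_y=\vartheta(y+\kappa)/\vartheta(\kappa)$. Then $\Theta_0=1$, and $\Theta_y=0$ for $y\notin\Gamma$ by (7). If $y=\sum t_aa$ with $t_a\ge0$, then each $t_a\le|y|$, so $\Xi|y|\kappa-y\in C$. Monotonicity and homogeneity of $\theta$ give

$$\Theta_y\le(1+\Xi|y|)^{n\tau}e^{-\gamma|y|}\le e^{\,b-\gamma|y|/2}.\tag{8}$$

For the last step we used $1+\Xi|y|\le(2n\tau\Xi/\gamma)\big(1+\gamma|y|/(2n\tau)\big)$. Define

$$\Theta=\sum_{y\in\Gamma,\ |y|\le N}\Theta_yx^{2y}.$$

Then $\Theta-1$ is a sum of squares in $\mathcal A$. We have $N\ge2nd$, so (8) and Lemma 1 give $Pe^b-\Theta\in Q_{2N}$.

*Step 2: a certificate with the multiplier.* Write $\Theta F=\sum h_yx^{2y}$, where $y\in\Gamma$ and $|y|\le N+D$. We show that for each such $y$,

$$e^n\Lambda_0\Theta-h_yx^{2y}\in Q_{2N+2D}.\tag{9}$$

Suppose first that $|y|\le N$. Then $h_y=\sum_vF_v\Theta_{y-v}$. Lemma 3 gives a point $z\in C$ with

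$$h_y\le\Lambda_0\,\vartheta(z)/\vartheta(\kappa),\qquad z=y+\kappa-\sum_{i=1}^rt_ia^i,\quad t_i\ge0,\ a^i\in U.$$

Put $y'=y-\sum\lfloor t_i\rfloor a^i$. The vector $y'+\kappa-z$ lies in $C$ and has coordinate sum at most $nd$. So $y'\in\Gamma$ by (7), and $\vartheta(z)\le e^{\gamma nd}\vartheta(y'+\kappa)$. Since $\gamma d\le1$, we get $h_y\le e^n\Lambda_0\Theta_{y'}$. Now (9) follows from (1), because $\Theta-\Theta_{y'}x^{2y'}$ is a sum of squares.

Suppose next that $|y|>N$. Only coefficients $\Theta_{y-v}$ with $|y-v|\ge N-D$ contribute to $h_y$, and these are at most $e^{-L}$ by (8). Hence $h_y\le1$, and (9) follows from Lemma 1.

There are at most $P$ exponents $y$. Summing (9) and using that $2^nF-q^2$ is a sum of squares, we obtain

$$(\Lambda-q^2)\,\Theta\in Q_{2N+2D}.$$

*Step 3: removing the multiplier.* Multiplication by the sum of squares $\sum_{j<k}\Lambda^{k-1-j}q^{2j}$ gives $(\Lambda^k-q^{2k})\Theta\in Q_{2N+2kD}$. Finally,

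$$Pe^b\Lambda^k-q^{2k}=(\Lambda^k-q^{2k})\Theta+q^{2k}(\Theta-1)+\Lambda^k(Pe^b-\Theta),$$

and all three terms lie in $Q_{2N+2kD}$. □

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $f\in\mathcal A$ have degree at most $d$, put $f_*=\inf_Kf$ and $f^*=\sup_Kf$, and let $0<\varepsilon\le1$. Then:*

*(i) $f-f_*+\varepsilon(f^*-f_*)\in Q_R$ whenever $R\ge c\,n^3d^3\varepsilon^{-3/2}\log^2(2nd/\varepsilon)$;*

*(ii) $f-f_*+\varepsilon\|f\|_1\in Q_R$ whenever $R\ge c\,n^3d\,\varepsilon^{-3/2}\log^2(2nd/\varepsilon)$.*

*Proof.* We may assume that $f$ is not constant. In case (i), put $\nu=(f^*-f_*)/2$ and $\delta=d$. In case (ii), put $\nu=\|f\|_1$ and $\delta=1$. The polynomial $g=(f-f_*)/\nu-1$ satisfies $|g|\le1$ on $K$, and it suffices to show that $1+\varepsilon+g\in Q_R$.

Let $\lambda=\log(2nd/\varepsilon)$, and let $c_0$ be a large absolute constant. Set

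$$J=\lceil c_0n\lambda/\sqrt\varepsilon\,\rceil,\qquad q=T_J(g),\qquad D=Jd,$$

$$\mu=J\sqrt\varepsilon,\qquad\gamma=\sqrt\varepsilon/d,\qquad L=8J\delta,\qquad\tau=\lceil16L^2/\mu\rceil.$$

Then $c_0n\lambda\le\mu\le2c_0n\lambda$ and $\tau\ge4n$.

*Verification of (6).* Let $x\in K$ and $\eta=t\gamma/2\le1/(2d)$. In case (i), apply (T1) to the polynomial $s\mapsto q(sx)$, using $e^\eta\le1+2\eta$. In case (ii), note that $|g(e^\eta x)|\le e^{\eta d}\le1+2\eta d$, and apply (T1) to $T_J$. In both cases

$$q(e^\eta x)^2\le e^{4J\sqrt{\delta d\eta}}=e^{\sqrt{L\mu t}}.$$

It remains to bound the coefficients. In case (ii), $\|g\|_1\le3$, so $\|g(e^{\gamma/2}x)\|_1\le5$. Then (T3) gives $\|q(e^{\gamma/2}x)\|_1\le11^J\le e^{L/2}$.

In case (i), $|q|\le1$ on $[-1,1]^n$. The expansion of $q$ in products of Chebyshev polynomials thus has at most $(D+1)^n$ terms, with coefficients bounded by $2^n$. By (T3),

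$$\|q(e^{\gamma/2}x)\|_1\le(2D+2)^n\,3^D\,e^{D/2}\le e^{4D}=e^{L/2}.$$

The last inequality holds for large $c_0$, because $D\ge c_0n\log(2n)$.

*Choice of $c_0$ and $k$.* The numbers $D$, $\tau$ and $N$ are bounded by an absolute power of $c_0nd/\varepsilon$, and $4L^2/\tau\le\mu/4$. Hence, for an absolute constant $c_1$ independent of $c_0$,

$$\log\Lambda\le\tfrac34\mu+c_1n(\lambda+\log c_0).$$

Fix $c_0$ so large that $\Lambda\le e^\mu$ and $\mu\ge11$. By (T2), $T_J(1+\varepsilon)^2\ge4^{\mu-1}\ge e^{5\mu/4}$. Take $k=\lceil4(b+\mu)/\mu\rceil$. Since $P\le\Lambda$,

$$Pe^b\Lambda^k\le e^{\mu+b+k\mu}\le T_J(1+\varepsilon)^{2k}.$$

Put $\psi=T_J^{2k}$ and $t_0=-1-\varepsilon$. Proposition 1 now gives

$$\psi(t_0)-\psi(g)\in Q_{2N+2kD}.\tag{10}$$

*Conclusion.* The polynomial $\psi$ is non-negative and has only real zeros. It is convex and decreasing to the left of its smallest zero $t_1>t_0$. So its tangent line at $t_0$ lies below $\psi$ on $(-\infty,t_1]$ and is non-positive on $[t_1,\infty)$. Therefore

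$$\sigma(t)=\psi(t)-\psi(t_0)-\psi'(t_0)(t-t_0)$$

is non-negative on $\mathbb R$, and hence is a sum of squares. By (10),

$$|\psi'(t_0)|\,(1+\varepsilon+g)=\sigma(g)+\psi(t_0)-\psi(g)\in Q_{2N+2kD}.$$

Finally, $\tau=O(n\lambda\delta^2/\varepsilon)$ and $b=O(n^2\lambda\tau)=O(n^3\lambda^2\delta^2/\varepsilon)$, while $L$ and $\mu$ are $O(b)$. Thus

$$2N+2kD=O(bd/\sqrt\varepsilon)=O(n^3\delta^2d\,\varepsilon^{-3/2}\lambda^2).\qquad\square$$

**Example 1.** For $n\ge2$, let $U=\{2e_i+e_{i+1}:i\in\mathbb Z/n\}$, so that $K=\{x:|x_i^2x_{i+1}|\le1\text{ for all }i\}$. This set is unbounded, and the generators of $C$ have determinant $2^n-(-1)^n$. Nevertheless, for bounded objectives of a fixed degree, any fixed relative accuracy is reached in degree $O(n^3\log^2n)$.

No bound of this kind can be subpolynomial in $n$ or in $1/\varepsilon$. Already on the cube, cubic objectives can require degree $\Omega(n)$ at constant accuracy [17], and $(1-x_1^2)(1-x_2^2)$ requires degree $\Omega(\varepsilon^{-1/4})$ [10, Theorem 2.12].

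### 3.3. Optimization on the set $[G\le s]$

Let $G=\{g_1,\dots,g_m\}\subset\mathcal A$ consist of non-constant polynomials, and let $S=[G\le s]=\{x:g_i(x)\le s_i\text{ for all }i\}$ be non-empty. Following [1, 2], $G$ is called *$U$-asymptotic* if, outside some ball, every $|x^a|$ with $a\in U$ is at most a constant times $\max_ig_i(x)$. In that case each $x^a$ is bounded on $S$. After a dilation of the variables, which does not change supports, we therefore have $S\subset K$.

The inequalities $x^{2a}\le1$ are then redundant, and they play the role of the usual ball constraint. Define $Q_R(G,s)$ as in Definition 1, allowing also terms $\sigma_i(s_i-g_i)$. For $f\in\mathcal A$, put

$$f_R=\sup\{t:f-t\in Q_R(G,s)\},$$

$$S_\varepsilon=\{x\in K:g_i(x)-s_i\le\varepsilon\|g_i-s_i\|_K\ \text{ for all }i\}.$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Assume that $S\subset K$ and that $f,g_1,\dots,g_m\in\mathcal A$ have degree at most $d$. If $0<\varepsilon\le1$ and $R\ge c\,m^{3/2}n^3d^3\varepsilon^{-9/2}\log^5(2mnd/\varepsilon)$, then*

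$$\inf_{S_\varepsilon}f-\varepsilon\|f\|_K\le f_R\le\inf_Sf.$$

*Proof.* The upper bound is clear. For the lower bound, normalize $\|f\|_K=1$. Put $h_i=(g_i-s_i)/\|g_i-s_i\|_K$ and $\eta=\varepsilon/(8m)$.

By Jackson's theorem there is a univariate polynomial $\omega_0$ of degree $O(1/\varepsilon)$ which maps $[-2,1]$ into $[0,1]$, is at most $1/4$ on $[-2,0]$, and is at least $3/4$ on $[\varepsilon,1]$. For odd $j$, put

$$\omega=\sum_{l>j/2}\binom jl\omega_0^l(1-\omega_0)^{j-l}.$$

Then $0\le\omega\le1$ on $[-2,1]$ and $\omega\ge1/2$ on $[\varepsilon,1]$. By Hoeffding's inequality, some $j=O(\log(2m/\varepsilon))$ gives $\omega\le\eta$ on $[-2,0]$.

Consider $h=f+4\sum_i\omega(h_i)\in\mathcal A$, which has degree $O(d\varepsilon^{-1}\log(2m/\varepsilon))$. We have $h\ge f$ on $S_\varepsilon$ and $h\ge1$ on $K\setminus S_\varepsilon$. So $h\ge\inf_{S_\varepsilon}f$ on $K$, and the oscillation of $h$ on $K$ is at most $6m$. Theorem 1(i), with accuracy $\varepsilon/(12m)$, gives

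$$h-\inf_{S_\varepsilon}f+\varepsilon/2\in Q_R.\tag{11}$$

By the Markov–Lukács theorem, $\eta-\omega(t)=\sigma_1(t)(2+t)-\sigma_2(t)\,t$, where $\sigma_1,\sigma_2$ are sums of squares of degree at most $\deg\omega$. Theorem 1(i), with accuracy $1/2$, gives a certificate for $2+h_i$ of degree $O(n^3d^3\log^2(2nd))$. Hence $\eta-\omega(h_i)\in Q_R(G,s)$. Adding $4\sum_i(\eta-\omega(h_i))$ to (11) proves the theorem. □

Theorem 2 needs neither unimodularity nor the hypothesis on local minimal values in [1, Theorem 3]. The price is the relaxed set $S_\varepsilon$. For the following class, which includes both examples of [1], the relaxation can be removed.

**Corollary 1.** *In Theorem 2, assume also that each $s_i>0$ and that each $g_i$ is a positive combination of non-constant monomials $x^{2v}$. With $\beta=\max_i\|g_i-s_i\|_K/s_i$, we have*

$$0\le\inf_Sf-f_R\le(1+\beta d^2)\,\varepsilon\|f\|_K.$$

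*Proof.* Let $x\in S_\varepsilon$ and $t=1/(1+\beta\varepsilon)$. Then $g_i(tx)\le tg_i(x)\le s_i$, so $tx\in S$. Markov's polynomial inequality on the segment $[-x,x]\subset K$ gives $|f(x)-f(tx)|\le d^2\beta\varepsilon\|f\|_K$. Now apply Theorem 2. □

### 3.4. Linear certificates in two variables

Let $p\ge2$ be even and $U=\{(1,0),(1,p)\}$. The generators of $C$ have determinant $p$, and the monomial mapping is $\Phi(x)=(u_0,\dots,u_p)$ with $u_j=x_1x_2^j$. For $p=2$, this is the cone of [1, Example 2]. Put

$$f=x_1(1-x_2^2)^{p/2}.$$

Since $|1-x_2^2|\le\max(1,x_2^2)$ and $f(\pm1,0)=\pm1$, we have $f_*=-1$ and $f^*=1$.

**Theorem 3.** *For this polynomial $f$ and every integer $R\ge1$, the following statements hold.*

*(i) Suppose that $f+t$, with $t\in\mathbb R$, is a non-negative combination of products of at most $R$ factors $1\pm x^v$ with $v\in\Gamma\setminus\{0\}$. Then $t\ge2^{p/2}/R$.*

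*(ii) Every polynomial $\hat f$ of degree at most $R$ with $\hat f\circ\Phi=f$ satisfies $\max_{[-1,1]^{p+1}}|\hat f|\ge2^{p/2}/R$.*

*Proof.* (i) Substitute $x_1=-1/R$ and $x_2=\sqrt{-1}$. Every $v\in\Gamma\setminus\{0\}$ has $v_1\ge1$, so $|x^v|\le1/R$. Each non-zero factor then has argument at most $\arcsin(1/R)\le\pi/(2R)$ in absolute value. Hence every product has non-negative real part. Since $f$ takes the value $-2^{p/2}/R$ at this point, the claim follows.

(ii) Comparing terms of degree one in $x_1$ shows that the linear part of $\hat f$ is $\sum_j(-1)^j\binom{p/2}{j}u_{2j}$. Choose $u$ in the cube with $u_{2j}=(-1)^j$. The polynomial $t\mapsto\hat f(tu)$ has derivative $2^{p/2}$ at $0$. By Bernstein's inequality, this derivative is at most $R\max_{|t|\le1}|\hat f(tu)|$. □

By (i), the Krivine–Handelman linear programming hierarchy needs order at least $2^{p/2-1}$ even to certify $f\ge-2$. By Theorem 1, sums of squares of degree $O(p^3\log^2p)$ reach any fixed relative accuracy for every bounded objective of degree at most $p+1$ on this set. Part (ii) explains why we did not estimate the objective on a cube around the compact model.

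## 4. CONCLUSION

For bounded polynomials on sets defined by monomial inequalities, the degree needed by the sum of squares hierarchy is polynomial in the dimension, the degree of the data and the inverse relative error. This holds whether or not the cone is unimodular. For monomial asymptotic constraints, a polynomial bound holds after adding the monomial inequalities and allowing an $\varepsilon$-relaxation of the constraints. Linear programming certificates admit no such bound, even in two variables. We do not know whether the exponent $3/2$ in Theorem 1 can be lowered to $1/2$ while keeping the dependence on $n$ and $d$ polynomial.
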